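\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathscr{C}}
\newcommand{\MTW}{\operatorname{MTW}}
\newcommand{\ddcone}{d^2_{\cone(M)}}

\begin{document}

\title[The weak MTW condition from the cone to its base]{A direct proof that the weak Ma-Trudinger-Wang condition passes from the cone to its base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gallou\"et, Ghezzi and Vialard proved that if the squared distance on the cone over a Riemannian manifold satisfies the weak Ma-Trudinger-Wang (MTW) condition, then so does the Wasserstein-Fisher-Rao cost $-\log\cos^2(d\wedge\frac\pi2)$. Their two proofs rest on synthetic characterizations of that condition. We derive the theorem in a few lines from the definition of the MTW tensor. The argument is pointwise, requires no convexity of the domains, and applies to every nondegenerate $C^4$ cost. As a complement, we express the whole MTW tensor of the cone in terms of that of the base.
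\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Unbalanced optimal transport compares positive measures of different total mass by allowing mass to be created and destroyed as well as moved. Its central example is the Wasserstein-Fisher-Rao (WFR) or Hellinger-Kantorovich metric \cite{CPSV,LMS}. On a Riemannian manifold $M$ with distance $d$, this metric has two static descriptions. The first is a transport problem on $M$, with entropic penalties on the marginals, for the cost
\begin{equation}\label{EqWFR}
c(x,y)=-\log\cos^2\left(d(x,y)\wedge\tfrac\pi2\right).
\end{equation}
The second is a transport problem on the cone $\cone(M)=M\times\R_{>0}$, for the cost
\begin{equation}\label{EqConeDistance}
\ddcone((x,r),(y,s))=r^2+s^2-2rs\cos\left(d(x,y)\wedge\tfrac\pi2\right).
\end{equation}

Smoothness of optimal maps is governed by a fourth-order tensor discovered by Ma, Trudinger and Wang \cite{MTW}. Loeper \cite{Loeper} showed that its nonnegativity on orthogonal vectors, called the weak MTW condition, is necessary for regularity. Kim and McCann \cite{KM1,KM2} interpreted the tensor as a curvature, which they named cross-curvature.

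Gallou\"et, Ghezzi and Vialard \cite{GGV} reduced the regularity of the unbalanced problem to that of standard transport for $c$, which raises the question of when $c$ satisfies the weak MTW condition. The result singled out as the main one in their abstract, \cite[Theorem 24]{GGV}, says that it does whenever $\ddcone$ does. They give two proofs. One lifts $c$-convex functions to the cone and transfers the connectedness of their subdifferentials. The other lifts $c$-segments and transfers the quasi-convexity of support functions. Each proof invokes \cite[Theorem 12.42]{Villani}, which identifies the weak MTW condition with such a synthetic property under convexity assumptions, once on the cone and once on the base. The authors also report an unsuccessful attempt at a proof by symbolic computation. We are not aware of any other proof.

\textbf{Contributions and structure of the article.}
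Section~\ref{SecMain} contains a complete proof of \cite[Theorem 24]{GGV} that uses only the chain rule and the inverse function theorem. It starts from the familiar expression of the MTW tensor as the second derivative, along a $c$-segment, of the Hessian of the cost in a fixed direction, see \cite{MTW,Loeper} and \cite[Lemma 2.5 and (2.6)]{KM2}. The segment is lifted to the cone as in \cite[Lemma 20]{GGV}; the case we need is checked in one line. What we add is the observation that, in an orthogonal direction, \emph{the Hessians of the two costs differ by a constant along these segments}. The two tensors are then equal, so no synthetic characterization is needed.

Section~\ref{SecCross}, which plays no part in that proof, computes the tensor of the cone on arbitrary vectors. It recovers the result of \cite{GGV} on nonpositive cross-curvature and identifies the exact condition on $c$ that corresponds to the weak MTW condition on the cone.

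\section{The Ma-Trudinger-Wang tensor: from the cone to the base manifold}\label{SecMain}

\subsection{Cost-segments and the MTW tensor}

Let $X,Y$ be smooth manifolds of the same dimension and let $\Omega\subset X\times Y$ be open. A cost $j\in C^4(\Omega)$ is \emph{nondegenerate} if its mixed Hessian $D^2_{xy}j$ is invertible on $\Omega$. Equivalently, $y\mapsto D_xj(x,y)\in T^*_xX$ is a local diffeomorphism for every $x$. Given $\xi\in T_xX$ and a chart around $x$, we write $j_\xi$ and $j_{\xi\xi}$ for the first and second derivatives of $u\mapsto j(x+u\xi,y)$ at $u=0$.

\begin{definition}\label{DefMTW}
Let $j$ be nondegenerate, $(x,y)\in\Omega$, $\xi\in T_xX$ and $\eta\in T_yY$. A \emph{$j$-segment} with base point $x$ is a curve $t\mapsto y_t$ along which $D_xj(x,y_t)$ is affine in $t$. By nondegeneracy, for small $|t|$ there is exactly one such curve with $y_0=y$ and $\dot y_0=\eta$, and it is of class $C^3$. The \emph{MTW tensor} at $(x,y)$ is
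\begin{equation}\label{EqMTW}
\MTW_j(\xi,\eta)=-\frac32\,\frac{d^2}{dt^2}\Big|_{t=0}\,j_{\xi\xi}(x,y_t).
\end{equation}
The vectors $\xi,\eta$ are \emph{$j$-orthogonal} if $D^2_{xy}j(\xi,\eta)=0$, that is, if the affine function $t\mapsto j_\xi(x,y_t)$ is constant. The \emph{weak MTW condition} holds on $\Omega$ if $\MTW_j(\xi,\eta)\geq0$ at every point of $\Omega$, for all $j$-orthogonal $\xi,\eta$.
\end{definition}

A change of chart adds to $j_{\xi\xi}(x,y_t)$ a fixed linear function of $D_xj(x,y_t)$. This term is affine in $t$, so \eqref{EqMTW} does not depend on the chart. In normal coordinates at $x$, it is the definition used in \cite[Section 2.3]{GGV}.

\subsection{The cost on the cone}

Let $c\in C^4(\Omega)$ be any nondegenerate cost. Its \emph{cone cost} is
\begin{equation}\label{EqConeCost}
C((x,r),(y,s))=r^2+s^2-2rs\,e^{-c(x,y)/2},
\end{equation}
defined on $\hat\Omega=\{((x,r),(y,s)) : (x,y)\in\Omega,\ r,s>0\}$.

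In the WFR case, $X=Y=M$, the cost $c$ is \eqref{EqWFR}, and $\Omega$ is the whole set on which its MTW tensor is defined, namely the largest open set where $c$ is finite, $C^4$ and nondegenerate. (For complete $M$, this consists of the pairs with $d(x,y)<\pi/2$ and $y$ outside the cut locus of $x$.) There $e^{-c/2}=\cos d$, so that $C=\ddcone$ on $\hat\Omega$. This remains true if $d$ is truncated at $\pi$ instead of $\pi/2$ in \eqref{EqConeDistance}.

On $X\times\R_{>0}$ we use a chart of $X$ together with the coordinate $r$, and we identify $\xi$ with $(\xi,0)$. Set $m=s\,e^{-c(x,y)/2}$. Differentiating \eqref{EqConeCost} gives
\begin{equation}\label{EqDerivatives}
D_xC=rm\,D_xc,\qquad \partial_rC=2r-2m,\qquad C_{\xi\xi}=rm\left(c_{\xi\xi}-\tfrac12c_\xi^2\right).
\end{equation}
In particular $C$ is nondegenerate. Indeed, for fixed $(x,r)$, the map $(y,s)\mapsto(D_xC,\partial_rC)$ is the composition of $(y,s)\mapsto(D_xc,m)$ and $(p,m)\mapsto(rmp,2r-2m)$. Both have block triangular Jacobians with invertible diagonal blocks.

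\subsection{Transfer of the weak MTW condition}

\begin{theorem}\label{ThMain}
If $C$ satisfies the weak MTW condition on $\hat\Omega$, then $c$ satisfies it on $\Omega$. In particular, the weak MTW condition for $\ddcone$ on $\cone(M)$ implies the weak MTW condition for the WFR cost \eqref{EqWFR} on $M$.
\end{theorem}

\begin{proof}
Let $\xi,\eta$ be $c$-orthogonal at $(x,y)\in\Omega$, and let $y_t$ be the $c$-segment with base point $x$ such that $y_0=y$ and $\dot y_0=\eta$. By orthogonality, $c_\xi(x,y_t)$ is a constant $\kappa$. Take $r=1$ and $s_t=e^{c(x,y_t)/2}$, so that $m=1$ for all $t$. At the point $((x,1),(y_t,s_t))$, the identities \eqref{EqDerivatives} become
\begin{equation*}
(D_xC,\partial_rC)=(D_xc(x,y_t),0),\qquad C_\xi=\kappa,\qquad C_{\xi\xi}=c_{\xi\xi}(x,y_t)-\tfrac12\kappa^2.
\end{equation*}
The first equality shows that $(y_t,s_t)$ is a $C$-segment with base point $(x,1)$. The second shows that $(\xi,0)$ and $(\eta,\dot s_0)$ are $C$-orthogonal. Differentiating the third twice in $t$ and using the hypothesis, we obtain
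\begin{equation*}
\MTW_c(\xi,\eta)=\MTW_C\big((\xi,0),(\eta,\dot s_0)\big)\geq0.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The closest earlier argument is the second proof in \cite{GGV}. Along the same lift, it compares the differences $c(x,y_t)-c(x',y_t)$ with their analogues on the cone, for all points $x'$. It must then pass from the sign of the tensor to the quasi-convexity of these differences, and back. Comparing Hessians at the single point $x$ removes both passages, together with the assumptions on the domains that they require.
\end{remark}

\section{Cross-curvature of the cone}\label{SecCross}

We keep the notation of Section~\ref{SecMain} and now drop the orthogonality constraint. Following \cite{KM2}, a cost has \emph{nonnegative} (respectively \emph{nonpositive}) \emph{cross-curvature} if its MTW tensor has that sign on all pairs of vectors.

\begin{proposition}\label{PrFormula}
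At every point $((x,r),(y,s))\in\hat\Omega$, and for all tangent vectors $\hat\xi=(\xi,\rho)$ and $\hat\eta=(\eta,\sigma)$,
\begin{equation}\label{EqFormula}
\MTW_C(\hat\xi,\hat\eta)=rs\,e^{-c(x,y)/2}\left(\MTW_c(\xi,\eta)+\tfrac32\,D^2_{xy}c(\xi,\eta)^2\right).
\end{equation}
\end{proposition}

\begin{proof}
Use $p=D_xc(x,\cdot)$ as a coordinate near $y$, and let $q$ represent $\eta$ in this coordinate. Then $c_\xi=p(\xi)$ and $D^2_{xy}c(\xi,\eta)=q(\xi)$. Write $c_{\xi\xi}-\frac12c_\xi^2=G(p)$. Since $c$-segments are affine curves in the coordinate $p$,
\begin{equation}\label{EqG}
-\tfrac32\,D^2G(q,q)=\MTW_c(\xi,\eta)+\tfrac32\,q(\xi)^2.
\end{equation}
Consider the $C$-segment with base point $(x,r)$ and initial velocity $\hat\eta$. By \eqref{EqDerivatives}, both $m$ and $mp$ are affine along it. Hence $\ddot m=0$ and $m\ddot p+2\dot m\dot p=0$, while $\dot p=q$ at $t=0$. Again by \eqref{EqDerivatives},
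\begin{equation*}
C_{\hat\xi\hat\xi}=rm\,G(p)+2\rho\,m\,p(\xi)+2\rho^2.
\end{equation*}
The last two terms are affine in $t$, so
\begin{equation*}
\frac{d^2}{dt^2}\,C_{\hat\xi\hat\xi}=rm\,D^2G(\dot p,\dot p)+r\,DG\,(m\ddot p+2\dot m\dot p)=rm\,D^2G(\dot p,\dot p).
\end{equation*}
Evaluating at $t=0$ and using \eqref{EqG} yields \eqref{EqFormula}.
\end{proof}

The right-hand side of \eqref{EqFormula} does not involve the radial components $\rho,\sigma$, which are therefore free to be used to achieve orthogonality. Kim and McCann use a flat direction in the same way for Riemannian products \cite[Theorem 1.2(4)]{KM2}. The last assertion below contains \cite[Theorem 25]{GGV}.

\begin{corollary}\label{CoEquivalence}
The following are equivalent:
\begin{itemize}
\item[(i)] $C$ satisfies the weak MTW condition on $\hat\Omega$;
\item[(ii)] $C$ has nonnegative cross-curvature on $\hat\Omega$;
\item[(iii)] $\MTW_c(\xi,\eta)\geq-\frac32D^2_{xy}c(\xi,\eta)^2$ on $\Omega$, for all $\xi,\eta$.
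\end{itemize}
Moreover, if $C$ has nonpositive cross-curvature on $\hat\Omega$, then $c$ has nonpositive cross-curvature on $\Omega$.
\end{corollary}

\begin{proof}
Formula \eqref{EqFormula} gives the last assertion and the equivalence of (ii) and (iii). Clearly (ii) implies (i). Assume (i), fix $(x,y)\in\Omega$ and $\xi,\eta$, and keep the notation of the previous proof. Choose $r,s$ so that $r=m=1$, and $\sigma$ so that $\dot m=1$, at $t=0$. By \eqref{EqDerivatives},
\begin{equation*}
\frac{d}{dt}\Big|_{t=0}C_{\hat\xi}=\frac{d}{dt}\Big|_{t=0}\big(m\,p(\xi)+\rho\,(2-2m)\big)=p(\xi)+q(\xi)-2\rho.
\end{equation*}
Thus $\hat\xi$ and $\hat\eta$ are $C$-orthogonal for $\rho=(p(\xi)+q(\xi))/2$, and \eqref{EqFormula} gives (iii).
\end{proof}

\begin{remark}
If $M$ is the unit sphere, then $C=|rx-sy|^2$ on $\hat\Omega$ is the Euclidean quadratic cost, whose tensor vanishes. By \eqref{EqFormula}, the WFR cost satisfies $\MTW_c=-\frac32(D^2_{xy}c)^2$, which recovers \cite[Proposition 10(ii)]{GGV}. Identities of this form are known for logarithmic costs such as $\log(1+x\cdot y)$, see \cite{WY} and \cite[Theorem 1]{Nguyen}.

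On the same sphere, the cost $c'=c/2$ has $\MTW_{c'}=-3(D^2_{xy}c')^2$. It satisfies the weak MTW condition but not (iii), so the converse of Theorem~\ref{ThMain} fails for general costs.
\end{remark}

\section{Summary and future directions}

The weak MTW condition descends from the cone because every value of the tensor of $c$ on orthogonal vectors is also a value of the tensor of the cone on orthogonal vectors. On $\hat\Omega$, the condition on the cone is in fact equivalent to nonnegative cross-curvature.

L\'eger, Todeschi and Vialard \cite[Section 4.5]{LTV} show that a global, synthetic form of nonnegative cross-curvature passes from the cone to the unbalanced transport cost between measures. Corollary~\ref{CoEquivalence} is pointwise and says nothing about the cut locus or the apex. It would be useful to know for which manifolds the inequality (iii) implies their global hypothesis.

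\end{document}
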